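# What State-Dependent Interventions Certify: The Sharp Cost of Pointwise Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

An action can be unavailable in some states while other actions test the same factors there. Existing fractional-cover certificates discard such an action, because they assume that each retained action overlaps the entire reference law. We determine what is certified when the $K$ forbidden factors are instead covered separately at each state. Call the certificate weights *blind* if the weight of an action does not depend on the factors it refreshes. Blind weights that cover every factor exactly once retain the sharp constant one, without overlap. Covering every factor *at least* once, which is harmless for constant weights, raises the optimal constant to between $K/48$ and $K$. The lower bound is a monotone encoder built from nested random linear codes. For outputs with $n$ values, the optimal constant has order $\min\{K,n\sqrt K\}$. Without blindness it is $e^{\Theta(K)}$, even under exact coverage. In dynamical terms, reversible block resampling of a product measure has relaxation time at most one if every site is always refreshed at rate one, but can have relaxation time of order $K$ if every site is always refreshed at rate at least one.

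## 1 Introduction

Logged interventions are often chosen in response to the state. A joint intervention may be safe in one region and replaced by several smaller interventions in another. Every factor is then tested everywhere, although no individual action is. Whether the measured loss still controls factor leakage depends on whether these local tests can be assembled into a global bound.

Anonymous (2026) solves the corresponding problem for actions that are available throughout the state space. There, the largest leakage compatible with separate bounds on the action losses is the value of a fractional-cover linear program. The result transfers to replay when each retained action's reference pair law is dominated by its logged law. That paper also shows that action counts cannot replace domination, since a policy may leave a dependency untested in an entire region. We ask about the condition between these two: *does it suffice that the available actions form a fractional cover at every state?*

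For singleton actions it does, by the Efron–Stein inequality. For larger masks, the usual proof breaks down, because state-dependent weights couple the orthogonal variance components. We show that the answer depends on two properties that play no role for constant weights: whether a weight depends on the factors about to be refreshed, and whether coverage is exact. Table 1 gives the resulting classification.

**Table 1:** The smallest $\Gamma$ such that leakage is always at most $\Gamma$ times the weighted intervention energy. The first row is classical.

| Weight of a mask depends on | Coverage $=1$ | Coverage $\ge1$ |
|---|---|---|
| Nothing | $1$ | $1$ |
| Untargeted factors | $1$ | $\Theta(K)$ |
| The entire state | $e^{\Theta(K)}$ | $e^{\Theta(K)}$ |

The main result is the entry $\Theta(K)$. With constant weights, excess coverage can be removed by shrinking masks, which only lowers their energies. With state-dependent weights, a mask may be redundant on nearly all of a fiber and indispensable at one point of it. We construct an encoder whose variance is of order $K$, although all its sensitive transitions lie in fibers on which it is constant except at one point. The total energy of these fibers is bounded independently of $K$.

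## 2 Related work

Constant-weight inequalities go back to Efron & Stein (1981) and Shearer's lemma (Chung et al., 1986). They have been developed as variance-drop inequalities (Madiman & Barron, 2007) and block factorization (Caputo & Parisi, 2021). Galicza & Pete (2020, Theorem 1.2) bound the fraction of variance explained by a random coordinate set by its largest inclusion probability, provided the set is independent of the state. Theorem 1 allows the set to depend on the state. Theorem 2 shows that a one-sided bound on inclusion probabilities then no longer gives the same conclusion, even when it holds at every state.

Adaptive querying is usually analyzed through revealment averaged over inputs (O'Donnell et al., 2005; Schramm & Steif, 2010). Such averages cannot provide our certificate: a balanced function can be computed exactly with vanishing revealment (Benjamini et al., 2005). Our coverage conditions are pointwise, and our weights need not arise from a decision tree.

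Blindness is the missing-at-random, or coarsening-at-random, condition (Rubin, 1976; Heitjan & Rubin, 1991), with refreshed factors in the role of missing data. It is also the reversibility condition in kinetically constrained models (Cancrini et al., 2008; Hartarsky & Toninelli, 2024). Those models are slowed by sites that cannot update. In our examples every site can update in every configuration. The construction follows Talagrand (1996) in defining a monotone function through random witnesses. Its additional ingredient is that the witnesses form a linear space, so two replacement witnesses handle all pivotal factors.

## 3 Pointwise covers and the protected error

Let $C\sim Q=\bigotimes_{i=1}^KQ_i$ collect the forbidden factors of one output $F\in L^2(Q)$. The protected error is $\mathcal R=\operatorname{Var}_QF$. To recover the allowed-class residual of Anonymous (2026), condition on the allowed factors, apply the bounds below, and average. Conversely, every example below is the off-factor part of an invertible shear $c_0\mapsto c_0+F(c)$ of an allowed factor $c_0$.

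For a mask $T\subseteq[K]$, let $C^T$ be obtained by independently redrawing $C_T$. A *$T$-fiber* is a set on which $c_{-T}$ is fixed. Write $P_T$ for integration over $C_T$, and $V_TF=P_T(F^2)-(P_TF)^2$ for the variance on the fiber. We abbreviate the mask $\{i\}$ to $i$.

Given bounded measurable weights $y_T(c)\ge0$, define
$$
q_i(c)=\sum_{T\ni i}y_T(c),\qquad 
\mathcal E_y(F)=\frac12\sum_T\mathbb E\big[y_T(C)\,(F(C^T)-F(C))^2\big].\tag{1}
$$
The weights form a *cover* if $q_i(c)\ge1$ for all $i$ and $c$, and an *exact cover* if equality always holds. They are *blind* if each $y_T$ depends only on $c_{-T}$. For blind weights, $q_i$ does not depend on $c_i$, and
$$
\mathcal E_y(F)=\sum_T\mathbb E[y_TV_TF].\tag{2}
$$
This is the Dirichlet form of the reversible chain that refreshes $T$ at rate $y_T(c)$. The best constant in $\mathcal R\le\Gamma\mathcal E_y(F)$ over all $F$ is the relaxation time of that chain.

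A logging policy $\pi(T\mid c)$ is one example of a weight system. If starting states have law $Q$, its expected squared intervention loss is $\mathcal L=2\mathcal E_\pi(F)$. Domination requires $\pi(T\mid c)$ to be bounded away from zero for each retained mask. A pointwise cover requires this only of the sums $\sum_{T\ni i}\pi(T\mid c)$.

## 4 From action overlap to pointwise coverage

### 4.1 Exact coverage

**Theorem 1 (Certification without overlap).** *Every blind exact cover satisfies $\mathcal R\le\mathcal E_y(F)$, with equality for additive $F$. The inequality also holds for any blind cover in which each $q_i$ depends only on $c_1,\ldots,c_{i-1}$.*

The proof tests $F$ on each $T$-fiber against the sum of its global martingale increments with indices in $T$. These increments remain orthogonal on the fiber, and exact coverage reassembles them into $F-\mathbb EF$. Appendix A.1 gives the argument.

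For an example, take five uniform ternary factors. The policy chooses an index $k$ uniformly, uses $c_k$ to select one of the three pairings of the other four factors, and refreshes one of the two pairs uniformly. Every pair mask has probability zero on $8/27$ of the state space, so none satisfies domination. However, the policy is blind and targets each factor with probability $2/5$ in every state. Theorem 1 gives the sharp certificate $\mathcal R\le5\mathcal L/4$.

More generally, any blind system with $q_i\le1$ can be completed by singleton tests with weights $1-q_i$. This yields
$$
\mathcal R\le\mathcal E_y(F)+\sum_i\mathbb E[(1-q_i)V_iF].\tag{3}
$$

### 4.2 The sharp cost of excess coverage

Let $\Gamma_K$ be the smallest constant such that $\mathcal R\le\Gamma_K\mathcal E_y(F)$ for all product laws on $K$ factors, all blind covers, and all $F$. Define $\Gamma_{K,n}$ in the same way for outputs with at most $n$ values.

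**Theorem 2 (Optimal constant for blind covers).** *There is a universal $c>0$ such that, for all $K\ge1$ and $n\ge2$,*
$$
\frac K{48}\le\Gamma_K\le K,\qquad 
c\min\{K,n\sqrt K\}\le\Gamma_{K,n}\le\min\{K,\,4(n-1)\sqrt{3K}\}.\tag{4}
$$
*Both lower bounds hold with uniform binary factors, monotone outputs, and weights in $\{0,1\}$.*

Majority illustrates the mechanism. Identify a binary state with its set $x$ of ones, and let $K$ be odd. If $|x|=(K+1)/2$, the majority indicator vanishes on all subsets of $x$ except $x$ itself. This fiber contains every sensitive edge at $x$ and contributes at most $2^{-K}$ to Equation (2). All such fibers together have energy $O(K^{-1/2})$. The remaining edges can be covered individually at no cost, while the variance is $1/4$.

To lose the full factor $K$, an encoder must behave in this way at many levels at once. Consider the binary vectors supported in $x$, and impose random parity checks one at a time, using the same checks for every state. Let $f(x)$ be the number of checks needed to eliminate all nonzero vectors. It is typically $|x|+O(1)$, so its variance has order $K$. The last three nonzero survivors have the form $z,z_1,z_2$ with $z_1+z_2=z$, where $z$ survives longest. Deleting a factor changes $f$ only if $z$ uses it, and one of $z_1,z_2$ then avoids it. The pivotal factors therefore split into two sets, within each of which every nonempty deletion produces the same value. Two fibers per state cover all sensitive edges, with expected total energy at most $12$.

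The upper bound for binary outputs needs a different argument from Theorem 1. The contributions of martingale increments can be negative, so excess coverage cannot simply be dropped. We take absolute values and control them by stopping the martingale at bounded quadratic variation. Appendices A.2 and A.3 contain the proofs.

Increasing the weights of a fixed system never decreases its energy. Thus, for $K>48$, the slow covers in Theorem 2 contain no blind exact cover, even fractionally.

### 4.3 Weights that depend on their targets

**Theorem 3 (Unrestricted covers).** *Every cover satisfies*
$$
\mathcal R\le2^{K+9}K^3\,\mathcal E_y(F).\tag{5}
$$
*For every $K\ge2$, there are a nonconstant binary output on uniform binary factors and an exact cover such that*
$$
\mathcal R\ge\tfrac14e^{(K-7)/64}\,\mathcal E_y(F).
$$
*At each state, this cover consists of one mask and its complement.*

The output takes a majority vote among products of paired factors. The cover keeps pairs that support the current outcome together and splits the others. Refreshing either side preserves many supporting votes and randomizes all opposing ones. The upper bound follows by counting fibers that lie almost entirely in a level set (Appendix A.4).

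## 5 Bounded coverage and replay certificates

The covers in Theorem 2 may have exponentially large coverage at some states. For monotone binary outputs, this is necessary to lose the full factor $\sqrt K$.

**Theorem 4 (Monotone outputs).** *Suppose the factors are real, $F$ is nondecreasing in each factor, and $y$ is blind with $1\le q_i\le\Lambda$. Then $\mathcal R\le\Lambda\mathcal E_y(F)$. If $F$ is binary, then*
$$
\mathcal R\le8\big(2+\sqrt{6\log(20\Lambda)}\big)\,\mathcal E_y(F).\tag{6}
$$
*Among bounds independent of $K$, Equation (6) is optimal up to a universal factor.*

Applying the four theorems to $y=\pi/q$ gives the following statement about logged loss.

**Corollary 5 (Pointwise separation margins).** *Suppose starting states have law $Q$, and a policy targets each factor with probability at least $q>0$ in every state. Then $\mathcal R\le\Gamma\mathcal L/(2q)$, where one may take:*

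- *$\Gamma=1$ if the policy is blind and each factor's targeting probability is constant across states;*
- *$\Gamma=O(\sqrt{\log(2/q)})$ if it is blind and the output is monotone and binary;*
- *$\Gamma=K$ if it is blind;*
- *$\Gamma=2^{K+9}K^3$ in general.*

The lower bounds also have policy versions. For Theorem 2, draw a uniform mask $T$, execute it if $y_T(c)=1$, and otherwise do nothing. This policy is blind and has margin at least $q=2^{-K}$, yet $\mathcal L/(2q)$ underestimates leakage by a factor of at least $\log_2(1/q)/48$. For Theorem 3, choose either of the two masks uniformly. Every factor is then targeted with probability exactly $1/2$ in every state, the leakage is $1/4$, and the loss is exponentially small.

For a frozen encoder, any valid upper confidence bound on $\mathcal L$ may be substituted in Corollary 5 at the same confidence level.

## 6 Discussion and conclusion

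Overlap for every action is stronger than certification requires. Blindness and exact pointwise coverage suffice, and neither can be dropped: the worst-case cost is linear in $K$ without exactness and exponential without blindness. An audit of a logging policy should therefore examine what the policy observes and how its targeting probabilities vary, in addition to their minimum.

The orders in Table 1 are sharp, but we have not determined the leading constant in Theorem 2 or the exponential rate in Theorem 3. Under coverage at most $\Lambda$, the optimal dimension-free constant for real-valued monotone outputs lies between orders $\log(2\Lambda)$ and $\Lambda$. We do not know whether bounded blind coverage gives a dimension-free constant for all nonmonotone outputs.

## References

Anonymous. What intervention loss certifies: Sharp bounds for factor separation. Submission to ICLR 2027, 2026.

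I. Benjamini, O. Schramm, and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. In *STOC*, 2005.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5), 2008.

N. Cancrini, F. Martinelli, C. Roberto, and C. Toninelli. Kinetically constrained spin models. *Probability Theory and Related Fields*, 140, 2008.

P. Caputo and D. Parisi. Block factorization of the relative entropy via spatial mixing. *Communications in Mathematical Physics*, 388, 2021.

F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43, 1986.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

P. Galicza and G. Pete. Sparse reconstruction in spin systems I: iid spins. arXiv:2010.10483, 2020.

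I. Hartarsky and C. Toninelli. Kinetically constrained models. arXiv:2412.13634, 2024.

D. F. Heitjan and D. B. Rubin. Ignorability and coarse data. *Annals of Statistics*, 19(4), 1991.

M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53(7), 2007.

R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

D. B. Rubin. Inference and missing data. *Biometrika*, 63(3), 1976.

O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 171(2), 2010.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

## A Complete proofs

Throughout, $M_i=\mathbb E[F\mid C_1,\ldots,C_i]$ and $\Delta_i=M_i-M_{i-1}$, so that $\mathcal R=\sum_i\mathbb E\Delta_i^2$. We use the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_i\mathbb EV_iF$. Statements about fibers hold for almost every fiber.

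### A.1 Martingale tests and exact coverage

**Lemma 6 (Testing on fibers).** *Let $y$ be blind. Suppose $v_i\in L^2(Q)$ depends only on $c_1,\ldots,c_i$ and $P_iv_i=0$. Put $N_T=\sum_{i\in T}v_i$. Then $P_TN_T=0$,*
$$
\sum_T\mathbb E[y_TFN_T]=\sum_i\mathbb E[q_iFv_i],\qquad
\sum_T\mathbb E[y_TN_T^2]=\sum_i\mathbb E[q_iv_i^2],\tag{7}
$$
*and*
$$
\Big(\sum_i\mathbb E[q_iFv_i]\Big)^2\le\mathcal E_y(F)\sum_i\mathbb E[q_iv_i^2].\tag{8}
$$

*Proof.* The first identity in (7) exchanges finite sums. For $i\in T$, we have $P_Tv_i=P_TP_iv_i=0$. If also $l<i$, then $v_l$ does not depend on $c_i$, so $P_T(v_lv_i)=0$. Hence $P_T(N_T^2)=\sum_{i\in T}P_T(v_i^2)$. Since $y_T$ is constant on $T$-fibers, the second identity follows. For the same reason,
$$
\mathbb E[y_TFN_T]=\mathbb E[y_T(F-P_TF)N_T].
$$
Summing over $T$ and applying Cauchy–Schwarz and (2) proves (8). ∎

*Proof of Theorem 1.* Take $v_i=\Delta_i$. If $q_i$ depends only on earlier factors, then $\mathbb E[q_iF\Delta_i]=\mathbb E[q_i\Delta_i^2]$. Equation (8) gives
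$$
\mathcal E_y(F)\ge\sum_i\mathbb E[q_i\Delta_i^2]\ge\mathcal R.
$$
If $F=\sum_if_i(c_i)$, then $V_TF=\sum_{i\in T}\operatorname{Var}f_i$. For an exact cover, Equation (2) therefore equals $\mathcal R$. ∎

### A.2 Upper bounds for blind covers

**Lemma 7 (Stopped increments).** *For $F\in\{0,1\}$, define*
$$
S_i=\sum_{l\le i}\big(\Delta_l^2+P_l(\Delta_l^2)\big),\qquad v_i=\mathbf 1\{S_{i-1}\le1\}\Delta_i.
$$
*These $v_i$ satisfy the hypotheses of Lemma 6 and $|v_i|\le1$. Moreover,*
$$
\sum_i\big(v_i^2+P_i(v_i^2)\big)\le3,\qquad 
\frac{\mathcal R}2\le\sum_i\mathbb E[Fv_i]=\sum_i\mathbb Ev_i^2\le\mathcal R.\tag{9}
$$

*Proof.* The indicator depends only on earlier factors, and $|\Delta_i|\le1$. This gives the initial assertions and $\mathbb E[Fv_i]=\mathbb Ev_i^2\le\mathbb E\Delta_i^2$. Let $\sigma$ be the first index with $S_\sigma>1$, or infinity if there is none. The first sum in (9) is $S_{\min\{\sigma,K\}}$, which is at most $3$ because each increment of $S$ is at most $2$. The omitted variance is
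$$
\mathbb E\sum_{i>\sigma}\Delta_i^2
=\mathbb E\big[\mathbf 1\{\sigma\le K\}M_\sigma(1-M_\sigma)\big]
\le\tfrac14\Pr(S_K>1)\le\tfrac14\mathbb ES_K=\tfrac12\mathcal R.\qquad∎
$$

*Proof of the upper bounds in Theorem 2.* For $i\in T$, the law of total variance gives $V_TF\ge P_TV_iF$. By blindness and Efron–Stein,
$$
K\mathcal E_y(F)\ge\sum_T\sum_{i\in T}\mathbb E[y_TV_iF]=\sum_i\mathbb E[q_iV_iF]\ge\mathcal R.
$$

Next let $F\in\{0,1\}$, take $v_i$ from Lemma 7, and put
$$
b_i=\tfrac12\,\mathbb E\big[\,|F(C)-F(C^i)|\,|v_i(C)-v_i(C^i)|\ \big|\ C_{-i}\big].
$$
Then $b_i\ge0$. Also $b_i\ge P_i(Fv_i)$, because the latter is the conditional covariance of $F$ and $v_i$. Thus
$$
\frac{\mathcal R}2\le\sum_i\mathbb Eb_i\le\sum_i\mathbb E[q_ib_i]
=\sum_T\mathbb E\Big[y_T\sum_{i\in T}P_Tb_i\Big].\tag{10}
$$
Fix a $T$-fiber, and let $\beta\in\{0,1\}$ be a value with conditional probability $p\le1/2$ on it. For $i\in T$, the pair $(C,C^i)$ is exchangeable on this fiber. Therefore
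$$
\begin{aligned}
P_Tb_i&=\mathbb E\big[\mathbf 1\{F(C)=\beta\ne F(C^i)\}\,|v_i(C)-v_i(C^i)|\ \big|\ C_{-T}\big]\\
&\le P_T\Big[\mathbf 1\{F=\beta\}\sqrt{v_i^2+P_i(v_i^2)}\Big].
\end{aligned}
$$
The last step uses $\mathbb E[(v_i(C)-v_i(C^i))^2\mid C]=v_i^2+P_i(v_i^2)$. By Cauchy–Schwarz and (9),
$$
\sum_{i\in T}P_Tb_i\le p\sqrt{3K}\le2\sqrt{3K}\,V_TF,
$$
since $V_TF=p(1-p)$. Equation (10) gives $\mathcal R\le4\sqrt{3K}\,\mathcal E_y(F)$.

Finally, an output with at most $n$ values can be written as $F=a_0+\sum_{l=1}^{n-1}a_lF_l$, where $a_l\ge0$ for $l\ge1$ and the $F_l$ indicate nested sets. Such indicators have nonnegative covariance on every fiber, so $\sum_la_l^2\mathcal E_y(F_l)\le\mathcal E_y(F)$. Consequently,
$$
\mathcal R\le(n-1)\sum_{l=1}^{n-1}a_l^2\operatorname{Var}F_l\le4(n-1)\sqrt{3K}\,\mathcal E_y(F).\qquad∎
$$

### A.3 The nested-code construction

Let $Q$ be uniform on $\{0,1\}^K$, and identify states with subsets $x\subseteq[K]$. Draw independent uniform vectors $h_1,h_2,\ldots\in\mathbb F_2^K$. They span $\mathbb F_2^K$ almost surely. For integers $t\ge0$, define
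$$
W_t(x)=\{z\in\mathbb F_2^K:\operatorname{supp}z\subseteq x,\ \langle h_s,z\rangle=0\text{ for all }s\le t\},
$$
$$
f(x)=\min\{t:\dim W_t(x)=0\},\qquad g(x)=\min\{t:\dim W_t(x)\le1\}.
$$
The function $f$ is nondecreasing in $x$. It is nonconstant, since it vanishes only at the empty set.

**Lemma 8 (Two fibers per state).** *For every spanning sequence $h$, there is a blind cover with weights in $\{0,1\}$ such that, for every function $\phi:\mathbb Z\to\mathbb R$,*
$$
\mathcal E_y(\phi\circ f)\le2\,\mathbb E_x\big[(\phi(f(x))-\phi(g(x)))^2\big].\tag{11}
$$

*Proof.* For each nonempty $x$, we find sets $T_1,T_2\subseteq x$, possibly empty, with two properties:

(a) $f(x\setminus\{i\})=f(x)$ for every $i\in x\setminus(T_1\cup T_2)$.

(b) $f(x\setminus U)=g(x)$ whenever $\varnothing\ne U\subseteq T_l$ for some $l\in\{1,2\}$.

If $|x|=1$, take $T_1=x$ and $T_2=\varnothing$. Otherwise put $t=g(x)\ge1$. Each check lowers the dimension by at most one, so
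$$
W_{t-1}(x)=\{0,z,z_1,z_2\},\qquad W_s(x)=\{0,z\}\quad(t\le s<f(x)),
$$
for nonzero vectors with $z_1+z_2=z$. Set $T_l=\operatorname{supp}z\setminus\operatorname{supp}z_l$. At each coordinate of $\operatorname{supp}z$, exactly one of $z_1,z_2$ vanishes. Hence $T_1\cup T_2=\operatorname{supp}z$.

If $i\notin\operatorname{supp}z$, then $z\in W_{f(x)-1}(x\setminus\{i\})$. Together with monotonicity, this proves (a). If $\varnothing\ne U\subseteq T_l$, then $z_l\in W_{t-1}(x\setminus U)$. On the other hand, $z$ is not supported in $x\setminus U$, so $W_t(x\setminus U)=\{0\}$. This proves (b).

For every $x$ and each nonempty $T_l$, select the $T_l$-fiber
$$
L_{x,l}=\{x\setminus U:U\subseteq T_l\}.
$$
Also select every edge of the cube on which $f$ is constant, regarded as a fiber of a singleton mask. Let $y_T$ indicate the union of the selected $T$-fibers. These weights are blind. By (a), every edge $\{x\setminus\{i\},x\}$ lies in a selected fiber whose mask contains $i$. Thus $q_i\ge1$ at both endpoints, and $y$ is a cover.

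Constant edges contribute nothing to (2). By (b), $\phi\circ f$ equals $\phi(g(x))$ everywhere on $L_{x,l}$ except possibly at $x$. The probability of this fiber times its conditional variance is therefore at most $2^{-K}(\phi(f(x))-\phi(g(x)))^2$. Summing over $x$ and $l$ proves (11). ∎

*Proof of the lower bounds in Theorem 2.* A uniform check is nonzero on a given $r$-dimensional subspace with probability $1-2^{-r}$. Hence, for each fixed $x$,
$$
(f(x),g(x))\ \overset d=\ \Big(\sum_{r=1}^{|x|}G_r,\ \sum_{r=2}^{|x|}G_r\Big),\tag{12}
$$
where the $G_r$ are independent geometric variables on $\{1,2,\ldots\}$ with success probabilities $1-2^{-r}$. In particular,
$$
\mathbb EG_1^2=6,\qquad \sum_{r\ge1}\mathbb E(G_r-1)=\sum_{r\ge1}\frac1{2^r-1}\le2.
$$

First take $\phi$ to be the identity. Lemma 8 gives $\mathbb E_h\mathcal E_y(f)\le12$. The function $\mathbb E_hf(x)$ depends only on $|x|$ and increases by at least one when $|x|$ increases by one. Convexity of variance and its expression through two independent copies give
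$$
\mathbb E_h\operatorname{Var}_xf\ge\operatorname{Var}_x(\mathbb E_hf)\ge\operatorname{Var}|x|=K/4.
$$
Some realization of $h$ therefore satisfies $\operatorname{Var}f\ge(K/48)\mathcal E_y(f)$. Since $f$ is nonconstant, $\Gamma_K\ge K/48$.

For outputs with at most $n$ values, put $d=\min\{n-1,\lfloor\sqrt K\rfloor\}$, $\tau=\lfloor K/2\rfloor$, and
$$
\phi(u)=\sum_{l=1}^d\mathbf 1\{u\ge\tau+l\}.
$$
When $x$ is also random, replace $|x|$ in (12) by $B\sim\operatorname{Bin}(K,1/2)$, independent of the $G_r$. Let $J=\phi(f)-\phi(g)$, so that $0\le J\le G_1$.

Condition on all the $G_r$. The event $g<\tau+l\le f$ requires $B\ge1$ and restricts $g$ to $G_1$ integer values. Since $g$ is strictly increasing in $B\ge1$, at most $G_1$ values of $B$ qualify. Each has probability at most $K^{-1/2}$. The conditional mean of $J$ is thus at most $dG_1/\sqrt K$, and
$$
\mathbb E_h\mathcal E_y(\phi\circ f)\le2\,\mathbb EJ^2\le\frac{2d\,\mathbb EG_1^2}{\sqrt K}=\frac{12d}{\sqrt K}.\tag{13}
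$$

Let $\psi(k)=\mathbb E\phi(\sum_{r\le k}G_r)$. If $k\ge\tau+\sqrt K$, then $\psi(k)=d$. If $k\le\tau-4$, Markov's inequality applied to $\sum_r(G_r-1)$ gives $\psi(k)\le d/2$. By the central limit theorem, there are universal $c_0>0$ and $K_0$ such that $B$ lies in each of these ranges with probability at least $c_0$ whenever $K\ge K_0$. Therefore
$$
\mathbb E_h\operatorname{Var}_x(\phi\circ f)\ge\operatorname{Var}\psi(B)\ge c_0^2d^2/4.
$$
Comparing with (13), some realization satisfies
$$
\operatorname{Var}(\phi\circ f)>\frac{c_0^2}{96}\,d\sqrt K\;\mathcal E_y(\phi\circ f).
$$
The output is monotone and $d\ge\frac12\min\{n,\sqrt K\}$, which proves the claim for $K\ge K_0$. For smaller $K$, use $F(c)=c_1$ with unit singleton weights, and decrease the universal constant. ∎

### A.4 Unrestricted covers

*Proof of Theorem 3.* For the upper bound, define
$$
e_T(c)=\mathbb E[(F(C^T)-F(C))^2\mid C=c],\qquad \rho(c)=\max_i\min_{T\ni i}\sqrt{e_T(c)}.
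$$
Coverage implies $\sum_Ty_Te_T\ge\rho^2$, so $\mathbb E\rho^2\le2\mathcal E_y(F)$. Subtract a median from $F$, and set $\eta=(K2^{K+2})^{-1}$ and $\lambda=\eta^{-1/2}$. For $t\ge0$, let
$$
A=\{F>t\},\qquad A'=\{F>t+\lambda\rho\},\qquad B_T=\{P_T\mathbf 1_A\ge1-\eta\}.
$$
Write $\mu=Q(A)\le1/2$. Each $B_T$ is a union of $T$-fibers, and
$$
Q(B_T\setminus A)\le\frac\eta{1-\eta}Q(B_T\cap A)\le2\eta\mu.
$$

Fix $i$. If $c\in A'$, some $T\ni i$ has $e_T(c)\le\rho(c)^2\le\eta(F(c)-t)^2$. Markov's inequality then gives $c\in B_T$. Refreshing factor $i$ preserves membership in $B_T$, and $C^i$ has law $Q$. Hence
$$
\Pr(C\in A,\ C^i\notin A)\le Q(A\setminus A')+\sum_{T\ni i}Q(B_T\setminus A)\le Q(A\setminus A')+2^K\eta\mu.
$$
The left side equals $\mathbb EV_i\mathbf 1_A$. Summing over $i$ and applying Efron–Stein gives $\mu/2\le KQ(A\setminus A')+\mu/4$. Equivalently,
$$
\Pr(F>t)\le4K\Pr(F-\lambda\rho\le t<F).
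$$
As in the standard proof of Cheeger's inequality, multiply by $2t$ and integrate over $t\ge0$. This yields $\mathbb EF_+^2\le8K\lambda\,\mathbb E[F_+\rho]$. The same argument applies to $-F$, which has the same $\rho$. Adding the two inequalities and using Cauchy–Schwarz gives
$$
\mathcal R\le\mathbb EF^2\le64K^2\lambda^2\,\mathbb E\rho^2\le2^{K+9}K^3\mathcal E_y(F).
$$

For the lower bound, use uniform signs, and let $m$ be the largest odd integer with $2m\le K$. Then $2m\ge K-3$. Define
$$
F(c)=\mathbf 1\Big\{\sum_{l=1}^mc_{2l-1}c_{2l}>0\Big\},\qquad k=\Big\lfloor\frac{m+1}4\Big\rfloor\ge\frac{m-1}4.
$$
We have $\mathcal R=1/4$. At each state $c$, at least $2k$ pairs have a product of the majority sign. Place the first $k$ such pairs entirely in $T(c)$ and the next $k$ entirely in its complement. For every other pair, place only its first factor in $T(c)$. Place any unpaired factors in $T(c)$. Unit weights on $T(c)$ and its complement form an exact cover.

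Refreshing either mask fixes $k$ products at the majority sign and makes the other $m-k$ products independent uniform signs. By Hoeffding's inequality, $F$ changes with probability at most
$$
e^{-k^2/(2m)}\le e^{-(m-2)/32}\le e^{-(K-7)/64}.
$$
Equation (1) gives $\mathcal E_y(F)\le e^{-(K-7)/64}$. ∎

### A.5 Monotone outputs under bounded coverage

*Proof of Theorem 4.* Let $v_i$ be either $\Delta_i$ or, for $F\in\{0,1\}$, the stopped increment of Lemma 7. Both $F$ and $v_i$ are nondecreasing in $c_i$, so their conditional covariance $P_i(Fv_i)$ is nonnegative. Since $q_i$ does not depend on $c_i$,
$$
\sum_i\mathbb E[q_iFv_i]\ge\sum_i\mathbb E[Fv_i],\qquad \sum_i\mathbb E[q_iv_i^2]\le\Lambda\mathcal R.\tag{14}
$$
With $v_i=\Delta_i$, Equation (8) gives $\mathcal R^2\le\Lambda\mathcal R\,\mathcal E_y(F)$. This proves the first claim.

For binary $F$, rescale its values to $\{0,1\}$, use the stopped increments, and fix a $T$-fiber. The sequence $(v_i)_{i\in T}$ consists of martingale differences on this fiber, with conditional variances $P_i(v_i^2)$. We use the exponential supermartingale of Bercu & Touati (2008). The elementary inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives, for every real $\theta$,
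$$
P_i\exp\Big(\theta v_i-\frac{\theta^2}2\big(v_i^2+P_i(v_i^2)\big)\Big)\le1.
$$
By (9), conditionally on the past at any stopping time, the sum of the remaining increments has moment generating function at most $e^{3\theta^2/2}$. Its absolute value therefore exceeds $u\ge0$ with probability at most $2e^{-u^2/6}$.

By Kolmogorov's maximal inequality, the partial sums leave $[-1,1]$ with probability at most $P_T(N_T^2)$. At the first exit their absolute value is at most $2$. Thus, for $s\ge2$,
$$
\Pr(|N_T|>s\mid C_{-T})\le2e^{-(s-2)^2/6}P_T(N_T^2).
$$
Set $t=2+\sqrt{6\log(20\Lambda)}$. Integration gives
$$
P_T\big[(|N_T|-t)_+\big]\le\sqrt{6\pi}\,e^{-(t-2)^2/6}P_T(N_T^2)\le\frac{P_T(N_T^2)}{4\Lambda}.
$$

Let $\beta\in\{0,1\}$ have conditional probability $p\le1/2$ on the fiber, so that $p\le2V_TF$. Since $P_TN_T=0$,
$$
P_T(FN_T)\le P_T\big[\mathbf 1\{F=\beta\}|N_T|\big]\le2tV_TF+\frac{P_T(N_T^2)}{4\Lambda}.
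$$
Multiply by $y_T$, take expectations, and sum over $T$. Equations (7), (9), and (14) give $\mathcal R/2\le2t\mathcal E_y(F)+\mathcal R/4$, which is (6).

For optimality, take $K=1+\lfloor\log_2\Lambda\rfloor$ in Theorem 2. Weights in $\{0,1\}$ have $q_i\le2^{K-1}\le\Lambda$. The monotone binary example therefore forces a constant of order at least $\sqrt{\log(2\Lambda)}$. The real-valued example similarly forces order at least $\log(2\Lambda)$. ∎
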